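\documentclass{article}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\title{Limits to Collusion Among Anonymous Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh (2021) derives Almgren-Chriss price impact as the linear symmetric equilibrium of a game between market makers. Since the game is played forever, one expects it to have collusive equilibria as well. We study a discrete time version in which $N\ge3$ identical market makers start flat and submit continuous monotone demand schedules against Gaussian AR(1) order flow. They observe prices, but neither the flow nor each other's trades. For every discount factor, every pure Nash equilibrium that satisfies a polynomial growth condition has joint profit at most $N/(N-2)$ times the competitive profit. The equilibrium may be nonlinear, asymmetric and history dependent. Among these equilibria the bound is attained by the linear outcome and by no other. The bound fails if past order flow is published. It also fails without the growth condition: under independent flow there are arbitrarily profitable cartels whose price impact follows a GARCH recursion. For such flow we find the exact discount factor at which a symmetric cartel in affine schedules can keep a given moment of its markup bounded.
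\end{abstract}

\section{Introduction}

A trader who sells $u_t$ shares in period $t$ is commonly assumed to receive the price
\begin{equation}\label{AC}
p_t=D_t-\Gamma\sum_{s\le t}u_s-\Lambda u_t .
\end{equation}
Here $D_t$ is the fundamental value, $\Gamma$ is permanent price impact and $\Lambda$ is temporary price impact. This is the Almgren-Chriss model \cite{AC01}. Singh \cite{Sin21} showed that a price of this form arises in equilibrium when $N$ market makers compete in demand schedules. His theorem concerns schedules that are linear in a few state variables and common to all market makers. He sets aside the remaining Nash equilibria as intractable.

The remaining equilibria matter, because market makers face one another again and again, and repetition is what sustains cartels. If patient market makers could raise their profits by threatening price wars, then \eqref{AC} would be one convention among many, and they would have every reason to abandon it. Anonymous trading is not an obvious remedy, since firms that see only a noisy price can still collude \cite{GP84}.

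This paper studies the question in a discrete time version of Singh's game. There are $N\ge3$ identical market makers with quadratic inventory costs and no initial positions. The order flow is a Gaussian AR(1) process. Schedules are continuous and monotone, and can depend in any way on past prices and public signals. We consider pure Nash equilibria. An equilibrium is called \emph{tame} if prices and trades grow at most polynomially in time and in the largest order seen so far, with prices growing at a power of that order below $N-1$. The paper has three findings.

Firstly, repetition does not help the market makers. For every discount factor, every tame equilibrium satisfies
\[
\text{joint profit}\ \le\ \frac{N}{N-2}\times\text{competitive profit}.
\]
Equality holds for exactly one tame equilibrium outcome, the linear one, whose price is \eqref{AC} when inventories carry over in full (Theorem \ref{main}). This is also the only tame equilibrium outcome in which the flow is shared equally. In the purely repeated auction, with independent flow and smooth strictly monotone unbounded schedules, it is the only tame equilibrium outcome of any kind (Theorem \ref{unique}).

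Secondly, the cartels that escape the growth condition can be visible in prices. With independent flow we construct arbitrarily profitable equilibria in which price impact follows a GARCH(1,1) recursion. They exhibit volatility clustering although the orders are independent and Gaussian. Among symmetric equilibria in affine schedules, heavy tails are unavoidable: every outcome except the linear one has a markup with an unbounded moment, and we determine which moments can stay bounded (Theorem \ref{tails}).

Finally, anonymity is essential. If the order flow is published after each auction, then a tame cartel beats the bound at every discount factor (Proposition \ref{disclose}).

The scope of these results is limited in two ways. They do not cover private randomization, or schedules with a block of shares at a single price. And AR(1) flow corresponds to the limiting case of Singh's model in which the liquidity traders' target is a random walk. For a mean reverting target we prove the bound only up to an error term, in the appendix.

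\subsection{Related Literature}

The paper draws on three literatures. The first is on competition in demand schedules \cite{Wil79,KM89,Kyl89}. The use of quantity uncertainty to select among static equilibria is due to \cite{KM89}, and nonlinear static equilibria with high profits appear in \cite{WZ02}. Dynamic models such as \cite{Vay99,DZ17,Sin21} restrict attention to linear equilibria. We keep the auction and the objective of \cite{Sin21}, and impose its restriction to price information after deviations as well. In the optimal response problem of \cite{Sin21} the rivals continue to quote from the true aggregate inventory, whereas here they misread it. For this reason our coefficients are not a discretization of his.

The second is on collusion. When deviations can be seen, collusion is possible among dealers \cite{DM97} and in uniform price auctions \cite{Fab03,DK07}. With noisy public signals it remains possible in many games \cite{GP84,FLM94}. The closest result to ours is that of Sannikov and Skrzypacz \cite{SS07}. They show that collusion in a Cournot duopoly with Brownian noise breaks down, even with asymmetric strategies, as the time between moves goes to zero. We borrow their idea of adding up incentive constraints when all deviations move the same signal. Other impossibility results take the number of players to be large \cite{PRU14} or restrict punishments to be symmetric \cite{HS07}. Our bound holds at a fixed trading frequency, for a fixed $N\ge 3$, for asymmetric strategies and for every degree of patience.

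The third supplies techniques. Treating a cartel as a mechanism design problem follows \cite{ABS04}, and our first order condition is a dynamic envelope formula in the spirit of \cite{PST14}. The new step is a change of measure that removes the equilibrium price from the calculation of joint profit. GARCH processes are due to \cite{Bol86}. A different microfoundation for them, through adaptive beliefs, is given in \cite{VMTB22}.

\section{The One Period Model}

This section studies one auction in which the market makers also receive arbitrary payments that depend on the price. The payments stand in for the rewards and punishments of a dynamic game. Throughout the paper $C$ denotes a finite constant that may change from line to line.

\subsection{The Model}

Liquidity traders sell $u\sim\mathcal N(m,\sigma^2)$ shares to $N\ge3$ market makers. We write $f_m$ for the density of $u$. Prices are measured by the \emph{concession} $\pi$, which is the fundamental value minus the price. A \emph{schedule} is a continuous nondecreasing function $F^n:\R\to\R$, giving the number of shares that market maker $n$ buys at each concession.

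A profile of schedules \emph{clears} if $F=\sum_nF^n$ maps onto $\R$. The auction then selects the smallest solution $\pi(u)$ of $F(\pi)=u$, and market maker $n$ buys $q^n(u)=F^n(\pi(u))$. The functions $q^n$ are nondecreasing and add up to $u$, so they are $1$-Lipschitz. Also $F^n=q^n\circ F$.

The payoff from buying $q$ shares at concession $\pi$ is $q\pi-\frac\gamma2q^2+w^n(\pi)$, where $\gamma>0$ and the payment $w^n$ is bounded and measurable. An equilibrium is a clearing profile with integrable payoffs in which no market maker gains from another schedule that clears and gives her an integrable payoff.

\begin{thm}\label{static}
Let $m=0$. In any equilibrium with $|\pi(u)|\le C(1+|u|)^r$ for some $r<N-1$, the expected payoffs add up to at most
\[
\frac{\gamma\sigma^2}{2(N-2)}+\sup_\pi\sum_nw^n(\pi).
\]
\end{thm}

We use only one kind of deviation. Let $\Delta$ be bounded, Lipschitz and nondecreasing, and let $\eta\geq0$. Market maker $n$ adds $\eta\Delta\circ F$ to her schedule, which amounts to adding depth to the book. The concession becomes $\pi(v)$, where $v+\eta\Delta(v)=u$. The other market makers trade as though the flow were $v$, and she buys $z=\eta\Delta(v)$ shares more than $q^n(v)$.

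Suppose her payoff then has the form $U^n(v)+zM^n(v)-\frac\kappa2z^2$. Its expectation is
\begin{equation}\label{devpay}
\int\Big(U^n+\eta\Delta M^n-\frac\kappa2\eta^2\Delta^2\Big)\,f_m(v+\eta\Delta)\,(1+\eta\Delta')\,dv .
\end{equation}
For $\eta\le 1$, the density in \eqref{devpay} and its $\eta$-derivative are bounded by $Ce^{C|v-m|}f_m(v)$. So if $U^n$ and $M^n$ are polynomially bounded we may differentiate at $\eta=0$, and equilibrium requires
\begin{equation}\label{foc}
\int\big(U^n\,(\Delta f_m)'+M^n\,\Delta f_m\big)\,dv\le0 .
\end{equation}
The proof depends on the choice of $\Delta$. Define
\[
g_m(v)=\int_0^1s^{N-1}(sv-m)f_m(sv)\,ds,\qquad \Delta_m=\frac{g_m}{f_m},\qquad k_m=f_m-g_m' .
\]

\begin{lem}\label{kernel}
\begin{enumerate}
\item $\Delta_m$ is smooth and strictly increasing, with limits $\pm\infty$ at $\pm\infty$.
\item $k_m$ is a probability density, positive for $v\neq0$. Moreover $g_m(v)=O(|v|^{-N})$ and
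\begin{equation}\label{vk}
vk_m=Ng_m+mf_m .
\end{equation}
\item Let $\xi$ be locally absolutely continuous with $|\xi|+(1+|v|)|\xi'|\le C(1+|v|)^\ell$ for some $\ell<N$. Then
\begin{equation}\label{twine}
\int\Big(\xi-\frac vN\xi'\Big)k_m\,dv=\int\Big(\xi-\frac mN\xi'\Big)f_m\,dv .
\end{equation}
In particular $k_m$ has mean $m$ and variance $\frac N{N-2}\sigma^2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $v\ne0$ we have $(sv-m)f_m(sv)=-\frac{\sigma^2}{v}\partial_sf_m(sv)$. Integrating by parts in $s$ gives
\[
\Delta_m(v)=(N-1)\sigma^2\int_0^1s^{N-2}\,\frac{e_s(v)-1}{v}\,ds,\qquad
e_s(v)=\exp\frac{(1-s^2)v^2-2m(1-s)v}{2\sigma^2}.
\]
For $s<1$ the function $e_s$ is strictly convex and superlinear, and $e_s(0)=1$. Its chord slope $(e_s(v)-1)/v$ therefore increases strictly from $-\infty$ to $\infty$. Smoothness is clear from the definition of $g_m$, so the first statement holds.

Next, $g_m(v)=v^{-N}\int_0^vx^{N-1}(x-m)f_m(x)\,dx$. This gives the decay of $g_m$, and hence $\int k_m=1$. It also gives $vg_m'=-Ng_m+(v-m)f_m$, which is \eqref{vk}. Since $\Delta_m(0)=-m/N$, equation \eqref{vk} reads $vk_m=N(\Delta_m(v)-\Delta_m(0))f_m$. Thus $k_m>0$ for $v\neq0$.

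Finally, by \eqref{vk} the integrand on the left of \eqref{twine} equals $(\xi-\frac mN\xi')f_m-(\xi g_m)'$, and $\xi g_m$ vanishes at infinity. Taking $\xi=v$ and $\xi=v^2$ gives the mean and the variance.
\end{proof}

Let $\Delta_m^L$ be the continuous function that equals $\Delta_m$ on $[-L,L]$ and is constant on each side of that interval. It is bounded, Lipschitz and nondecreasing.

\begin{lem}\label{key}
Let $U^n,M^n$ be polynomially bounded and satisfy \eqref{foc} with $\Delta=\Delta_m^L$, for every $n$ and every integer $L\geq 1$. Put $U=\sum_nU^n$ and $M=\frac1N\sum_nM^n$. Suppose that $U\le C(1+|v|)^\ell$ and $|M|\le C(1+|v|)^{\ell-1}$ with $1\le\ell<N$. Then
\[
\int(U-mM)f_m\,dv\le\int(U-vM)k_m\,dv .
\]
\end{lem}

\begin{proof}
Add \eqref{foc} over $n$. On $[-L,L]$ the resulting integrand is $Ug_m'+NMg_m$, which by \eqref{vk} equals
\[
(U-mM)f_m-(U-vM)k_m .
\]
On $(L,\infty)$ it is $\Delta_m(L)(Uf_m'+NMf_m)$. For large $L$ we have $\Delta_m(L)>0$ and $f_m'<0$ there. The integral over $(L,\infty)$ is then at least
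\[
-C\Delta_m(L)\int_L^\infty v^\ell\big(|f_m'|+f_m\big)dv\ \ge\ -Cg_m(L)L^\ell\ \geq\ -CL^{\ell-N}.
\]
The same bound holds on $(-\infty,-L)$, where both signs are reversed. Now let $L\to\infty$. The limit exists because $k_m=O(|v|^{-N-1})$, so the positive part of $(U-vM)k_m$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{static}]
Here $U^n=q^n\pi-\frac\gamma2(q^n)^2+w^n(\pi)$ and $M^n=\pi-\gamma q^n$. Write $\bar w$ for the supremum in the theorem. Since $\sum_n(q^n)^2\ge v^2/N$, we have
\[
U\le v\pi-\frac{\gamma}{2N}v^2+\bar w,\qquad M=\pi-\frac\gamma Nv,\qquad U-vM\le\frac\gamma{2N}v^2+\bar w .
\]
Apply Lemma \ref{key} with $\ell=\max(r,1)+1$, and use the variance of $k_0$.
\end{proof}

\subsubsection{Discussion}

The first term in Theorem \ref{static} is the joint profit in the linear equilibrium of \cite[Theorem 2.1]{Sin21}. So payments contingent on the price are worth no more than their face value. In the cartel of \cite{GP84}, a small chance of punishment supports a large gain in current profit. Here a market maker chooses a whole schedule, and can take extra business at precisely those prices where doing so is safe.

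Two features of the proof carry over to the dynamic model. The equilibrium price cancels from $U-vM$. And $k_m$ is positive for every $m$, which is what allows the flow to be persistent.

\section{The Dynamic Model}

\subsection{The Model}

The auction is held at dates $t=1,2,\dots$, now without the payments $w^n$. The liquidity traders sell
\[
u_t=au_{t-1}+\epsilon_t,\qquad u_0=0,
\]
where $a\in[0,1]$ and the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$. Before auction $t$ everyone sees a signal $Y_t$ with values in a Euclidean space. The signal process is independent of the flow and is otherwise arbitrary. It includes the fundamental value $D_t$ and any public randomization. The price is $p_t=D_t-\pi_t$.

Market maker $n$ buys $q^n_t$ shares and holds $X^n_t=\delta X^n_{t-1}+q^n_t$, where $X^n_0=0$ and $\delta\in[0,1]$. The aggregate inventory is $S_t=\delta S_{t-1}+u_t$. For a discount factor $\beta\in(0,1)$, her payoff and the joint profit are
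\[
J^n=\E\sum_{t\ge1}\beta^{t-1}\Big(q^n_t\pi_t-\frac\gamma2(X^n_t)^2\Big),\qquad\Pi=\sum_nJ^n .
\]
With $\delta=1$ this is the discrete time form of the objective in \cite{Sin21}, for a driftless fundamental value. With $\delta=a=0$ it is the one period auction, repeated forever.

\subsection{Equilibrium Concept}

A \emph{strategy} assigns a schedule $F^n_t$ to each history $(Y_1,\dots,Y_t,\pi_1,\dots,\pi_{t-1})$, measurably. A market maker's own past trades are functions of this history, so she can use them as well. She sees neither the flow nor the trades of the others.

\begin{defn}
A strategy profile is \textbf{admissible} if it clears at every history and, for every $n$,
\[
\E\sum_t\beta^t\big(|\pi_t|+|q^n_t\pi_t|+(X^n_t)^2\big)<\infty .
\]
It is a \textbf{Nash equilibrium} if, in addition, no market maker gains from a deviation after which the profile still clears and her own payoff satisfies $\E\sum_t\beta^t(|q^n_t\pi_t|+(X^n_t)^2)<\infty$.
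\end{defn}

\begin{defn}
Let $u^*_t=\max_{s\le t}|u_s|$. An equilibrium is \textbf{tame} if there are constants $C$ and $r<N-1$ such that, almost surely and for all $t$ and $n$,
\[
|\pi_t|\le Ct^C(1+u^*_t)^r,\qquad|q^n_t|\le Ct^C(1+u_t^*)^C .
\]
\end{defn}

Tameness restricts only the equilibrium outcome. The exponent $r=1$ is allowed for every $N\ge3$, and Section 5.1 shows that $r=N-1$ cannot be.

Let $\E_t$ denote expectation given $\mathcal F_t=\sigma(Y_s,u_s:s\le t)$. Let $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(Y_t)$ be the information before auction $t$. Given a profile with aggregate schedules $F_t$, we call $\hat u_t=F_t(\pi_t)$ the \emph{implied flow}. It is a function of the public history, and it equals $u_t$ if nobody deviates.

\subsection{Equilibrium Characterization}

Put $\theta=\beta\delta a$ and
\[
\Gamma=\frac{\gamma}{N(1-\beta\delta^2)},\qquad\Lambda=\Gamma\,\frac{1+(N-1)\theta}{(N-2)(1-\theta)} .
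\]
The \emph{linear outcome} is $q^n_t=u_t/N$ and $\pi_t=\pi^*_t:=\Gamma S_t+\Lambda u_t$. For $\delta=1$ its price is \eqref{AC}.

Price taking market makers would also share the flow equally, but at the concession
\begin{equation}\label{comp}
c_t=\frac\gamma N\,\E_t\sum_{j\ge0}(\beta\delta)^jS_{t+j}=\Gamma\Big(S_t+\frac\theta{1-\theta}u_t\Big),
\end{equation}
which is the marginal cost of a share. Their joint profit in period $t$ would be $b_t=u_tc_t-\frac\gamma{2N}S_t^2$. The \emph{competitive profit} is
\[
\Pi^c=\E\sum_t\beta^{t-1}b_t=\frac\gamma{2N}\,\E\sum_t\beta^{t-1}S_t^2 .
\]

\begin{thm}\label{main}
Fix $N\ge3$, $\gamma,\sigma>0$, $\beta\in(0,1)$ and $a,\delta\in[0,1]$.
\begin{enumerate}
\item There is a tame Nash equilibrium with the linear outcome.
\item Every tame Nash equilibrium satisfies $\Pi\le\frac N{N-2}\Pi^c$.
\item For a tame Nash equilibrium the following are equivalent: $\Pi=\frac N{N-2}\Pi^c$; almost surely $q^n_t=u_t/N$ for all $n$ and $t$; almost surely the outcome is the linear one.
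\end{enumerate}
\end{thm}

\section{Proof of Theorem \ref{main}}

We begin with existence, in a form that is used again in Section 5. Let $h_t(v_1,\dots,v_t)$ be measurable, and continuous and nondecreasing in $v_t$. In the \emph{profile with markup $h$}, every market maker submits $1/N$ times the inverse of
\[
v\mapsto\Gamma(\delta\hat S_{t-1}+v)+\Lambda v+h_t(\hat u_1,\dots,\hat u_{t-1},v),
\]
where $\hat S_t=\delta\hat S_{t-1}+\hat u_t$ and $\hat S_0=0$. If nobody deviates then $q^n_t=u_t/N$ and $\pi_t=\pi_t^*+h_t$. Let $J^*$ be one market maker's payoff in the linear outcome.

\begin{lem}\label{verify}
Suppose one market maker deviates from the profile with markup $h$, and put $z_t=u_t-\hat u_t$. She buys $q_t=\hat u_t/N+z_t$, and her payoff is at most
\[
J^*-\frac\Lambda2\,\E\sum_t\beta^{t-1}z_t^2+\E\sum_t\beta^{t-1}q_t\,h_t(\hat u_1,\dots,\hat u_t).
\]
Both sums converge absolutely.
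\end{lem}

\begin{proof}
Each rival buys $\hat u_t/N$. With $Z_t=S_t-\hat S_t$, her trade, her inventory and the concession are
\[
q_t=\frac{u_t+(N-1)z_t}N,\qquad X_t=\frac{S_t+(N-1)Z_t}N,\qquad\pi_t=\pi_t^*-\Gamma Z_t-\Lambda z_t+h_t .
\]
Since $\E\sum\beta^tX_t^2<\infty$, the same holds for $Z$, $z$ and $q$. Since $\E\sum\beta^t|q_t\pi_t|<\infty$, the sum involving $h$ converges absolutely too.

The rest of her payoff is $J^*$ plus a linear and a quadratic functional of $z$. Using $Z_t=\sum_{s\le t}\delta^{t-s}z_s$ and \eqref{comp}, the linear functional is
\[
\frac1N\,\E\sum_t\beta^{t-1}z_t\Big((N-1)(\pi^*_t-c_t)-\Lambda u_t-\frac{\Gamma}{1-\theta}u_t\Big).
\]
The bracket vanishes by the choice of $\Lambda$. The quadratic functional is at most $-\frac{N-1}N\E\sum\beta^{t-1}(\Lambda z_t^2+\Gamma z_tZ_t)$. Finally $z_tZ_t\ge\frac12(Z_t^2-Z_{t-1}^2)$, and the discounted sum of the right side is nonnegative.
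\end{proof}

Taking $h=0$ proves the first statement of the theorem.

Now fix any Nash equilibrium. Let $G_j=\sum_{i=0}^ja^i\delta^{j-i}\le j+1$, with $0^0=1$, and define
\[
U^n_t=\E_t\sum_{j\ge0}\beta^j\Big(q^n_{t+j}\pi_{t+j}-\frac\gamma2(X^n_{t+j})^2\Big),\qquad
M^n_t=\E_t\sum_{j\ge0}\beta^j\big(a^j\pi_{t+j}-\gamma G_jX^n_{t+j}\big).
\]
These are integrable by admissibility. Put
\[
U_t=\sum_nU^n_t,\qquad M_t=\frac1N\sum_nM^n_t,\qquad R_t=U_t-u_tM_t,\qquad m_t=au_{t-1}.
\]
Holding $\mathcal G_t$ fixed, we regard these variables, and also $q^n_t$ and $\pi_t$, as functions of the value $v$ of $u_t$.

Suppose the equilibrium is tame, and let $\ell=\max(r,1)+1<N$. We have $|S_t|\le tu_t^*$ and $u^*_{t+j}\le u^*_t+\sum_{i=1}^j|\epsilon_{t+i}|$. Hence $|U^n_t|$ and $|M^n_t|$ are bounded by polynomials in $t$ and $u_t^*$. Dropping the inventory costs from $U_t$ gives the sharper bounds
\begin{equation}\label{growth}
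U_t\le Ct^C(1+u^*_t)^\ell,\qquad|M_t|\le Ct^C(1+u_t^*)^{\ell-1}.
\end{equation}
If the flow is shared equally, the first bound also holds for $|U_t|$.

\begin{lem}\label{dynfoc}
\begin{enumerate}
\item If the equilibrium is tame, then almost surely
\begin{equation}\label{onestep}
\E[U_t-m_tM_t\mid\mathcal G_t]\le\int R_t(v)\,k_{m_t}(v)\,dv .
\end{equation}
\item Whether or not it is tame, suppose that almost surely $v\mapsto q^n_t(v)$ is $C^1$ with positive derivative. Then almost surely $v\mapsto U^n_t(v)$ has a locally absolutely continuous version with derivative $M^n_t(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Delta$ be a $\mathcal G_t$-measurable random function, with deterministic bounds on its size and Lipschitz constant. It can be computed from the public history, through the implied flows. Consider the following deviation by market maker $n$. At date $t$ she adds $\eta\Delta\circ F_t$ to her schedule, and so buys $z=\eta\Delta(\hat u_t)$ extra shares. At each later date $t+j$ she adds the constant $a^jz$ to the schedule that her original strategy prescribes.

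The implied flow then satisfies
\[
\hat u_t+\eta\Delta(\hat u_t)=u_t,\qquad\hat u_{t+j}=u_{t+j}-a^jz .
\]
By induction on the date, prices are those that the original profile produces under the flow $\hat u$. Moreover $\hat u_{t+j}=a\hat u_{t+j-1}+\epsilon_{t+j}$ for $j\ge1$. So given $\mathcal G_t$ and $\hat u_t=v$, the future signals and implied flows have the law that signals and flows have in equilibrium given $\mathcal G_t$ and $u_t=v$.

Relative to equilibrium play under $\hat u$, her trade at $t+j$ is larger by $a^jz$ and her inventory by $G_jz$. Her conditional payoff from date $t$ onward is therefore
\[
U^n_t(v)+zM^n_t(v)-\frac\kappa2z^2,\qquad\kappa=\gamma\sum_j\beta^jG_j^2 .
\]
Its expectation given $\mathcal G_t$ is \eqref{devpay} with $m=m_t$.

For the first statement take $\eta>0$ and $\Delta=\mathbf 1_B\Delta^L_{m_t}$, where $B\in\mathcal G_t$ is an event on which $m_t$ is bounded. The new schedules are monotone and clear. The likelihood ratio of the implied flow and its $\eta$-derivative are at most $Ce^{C|v-m_t|}$. By tameness her payoff converges absolutely and can be differentiated at $\eta=0$. As $B$ is arbitrary, \eqref{foc} holds almost surely for all $n$ and all integers $L$. Lemma \ref{key} and \eqref{growth} give \eqref{onestep}.

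For the second statement take $\Delta=\mathbf 1_B\varphi$ with $\varphi\in C_c^1(\R)$. Choose $B\in\mathcal G_t$ so that on $B$ the variable $m_t$ is bounded and $(q^n_t)'$ is bounded away from zero on the support of $\varphi$. Her new schedule $(q^n_t+\eta\Delta)\circ F_t$ is monotone for small $\eta$ of either sign. The likelihood ratio and its derivative are now bounded, so admissibility justifies the differentiation. Countably many such events $B$ cover the sample space up to a null set, so \eqref{foc} holds almost surely with equality. Letting $\varphi$ run through a countable dense family shows that $(U^n_t)'=M^n_t$ in the sense of distributions.
\end{proof}

Let $\Q$ be the law under which the signals are distributed as before and, independently of them, the flow is a Markov chain from $0$ with transition density $k_{ax}$ from state $x$. By Lemma \ref{kernel}, $\Q$ is a probability measure, equivalent to the true law on each $\mathcal F_t$.

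\begin{lem}\label{Qmom}
We have $\E^\Q b_t=\frac N{N-2}\E b_t$. For $2\le\ell<N$ we have $\E^\Q|u_t|^\ell=\frac N{N-\ell}\E|u_t|^\ell$.
\end{lem}

\begin{proof}
Under $\Q$ the $\epsilon_t$ are martingale differences with variance $\frac N{N-2}\sigma^2$. Since $b_t$ is a quadratic form in them, the first identity follows.

For the second, let $\xi_j(x)=\E|a^jx+u_j|^\ell$ and $\tilde\xi_j(x)=\xi_j(x)-\frac xN\xi_j'(x)$. Then $\xi_{j+1}(x)=\int\xi_jf_{ax}$ and $\xi'_{j+1}(x)=a\int\xi_j'f_{ax}$. So \eqref{twine} says that $\int\tilde\xi_jk_{ax}=\tilde\xi_{j+1}(x)$. Start from $\tilde\xi_0(x)=(1-\ell/N)|x|^\ell\geq0$, iterate $t$ times and evaluate at $x=0$.
\end{proof}

We can now prove the second statement of the theorem. Let $d_t=\frac\gamma2\sum_n(X^n_t-S_t/N)^2$ be the cost of unequal inventories. The definitions and \eqref{comp} give $M_t=\E_t\sum_j(\beta a)^j(\pi_{t+j}-c_{t+j})$, and hence
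\begin{align}
U_t&=u_t\pi_t-\frac\gamma{2N}S_t^2-d_t+\beta\,\E_tU_{t+1},\notag\\
M_t&=\pi_t-c_t+\beta a\,\E_tM_{t+1}.\label{Mrec}
\end{align}
Subtract $u_t$ times the second equation from the first. The price cancels, and \eqref{onestep} yields
\begin{equation}\label{Rrec}
R_t=b_t-d_t+\beta\,\E_t[U_{t+1}-m_{t+1}M_{t+1}]\le b_t-d_t+\beta\,\E^\Q_tR_{t+1}.
\end{equation}
By \eqref{growth} and Lemma \ref{Qmom}, $\E^\Q R_T^+$ grows at most polynomially in $T$. So $\beta^T\E^\Q_tR_T^+\to0$ almost surely, and iterating \eqref{Rrec} gives
\begin{equation}\label{Rbound}
R_t\le\E^\Q_t\sum_{s\ge t}\beta^{s-t}(b_s-d_s).
\end{equation}
Since $m_1=0$, \eqref{onestep} also gives $\Pi=\E U_1\le\E^\Q R_1$. By Lemma \ref{Qmom},
\begin{equation}\label{master}
\Pi\le\frac N{N-2}\Pi^c-\E^\Q\sum_t\beta^{t-1}d_t .
\end{equation}
This proves the second statement.

We turn to the third. If $\Pi=\frac N{N-2}\Pi^c$, then \eqref{master} gives $d_t=0$ under $\Q$, and hence under the true law. So the flow is shared equally.

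Suppose next that the flow is shared equally. By continuity, almost surely $q^n_t(v)=v/N$ for all $v$. Lemma \ref{dynfoc} gives $U_t'=NM_t$, and then \eqref{twine} with $\xi=U_t$ shows that \eqref{onestep} is an equality. The bounds \eqref{growth} are now two sided, so \eqref{Rbound} and \eqref{master} are equalities with $d=0$. In particular $\Pi=\frac N{N-2}\Pi^c$, and $R_t=U_t-\frac vNU_t'$ is the same function as in the linear equilibrium.

The difference $\tilde U$ between $U_t$ and its counterpart in the linear equilibrium therefore solves $v\tilde U'=N\tilde U$. On each half line it is a multiple of $|v|^N$, and \eqref{growth} forces it to vanish. So $M_t=U_t'/N$ is also the same in the two equilibria, and \eqref{Mrec} gives $\pi_t=\pi^*_t$. Since the linear outcome shares the flow equally, the three conditions are equivalent. \qed

\section{Equilibrium Analysis}

\subsection{Price Analysis}

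This subsection examines the equilibria that are not tame. Throughout it $a=0$, and $\delta$ is arbitrary.

The exponent in the definition of tameness is sharp. Take the markup $h_t=K\hat u_t|\hat u_t|^{N-2}$ with $K>0$, which comes from the family of static equilibria in \cite{KM89,WZ02}. A deviator has $Nq_t=Nu_t-(N-1)\hat u_t$, so Young's inequality gives $Nq_th_t\le K|u_t|^N$, with equality when $\hat u_t=u_t$. By Lemma \ref{verify} this is an equilibrium. Its price grows with exponent $N-1$, and its profit is unbounded in $K$.

More interesting are the cartels that use affine schedules, as in \cite{Sin21}. We call an equilibrium \emph{symmetric affine} if all market makers use the same strategy and all its schedules are affine. Deviations are still unrestricted. Let $\zeta$ be standard normal, and for $\ell\ge2$ define
\[
\chi=\frac{N-2}2\zeta^2-\frac N2,\qquad\beta_\ell=\min_{\alpha\in\R}\|1+\alpha\chi\|_{L^\ell}.
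\]

\begin{thm}\label{tails}
Let $a=0$.
\begin{enumerate}
\item For any $\beta\in(0,1)$, $\alpha\in(0,2/N]$, $\omega\ge0$ and $B_1>0$, there is a symmetric affine equilibrium with
\begin{equation}\label{garch}
\pi_t=\pi_t^*+B_tu_t,\qquad B_{t+1}=\omega+\frac1\beta\Big(1-\frac{\alpha N}2+\frac{\alpha(N-2)}{2\sigma^2}u_t^2\Big)B_t .
\end{equation}
Its joint profit exceeds that of the linear outcome by $\frac{\sigma^2}\alpha\big(B_1+\frac{\beta\omega}{1-\beta}\big)$.
\item A symmetric affine equilibrium with an outcome other than the linear one and with $\sup_t\E|\pi_t-\pi^*_t|^\ell<\infty$ exists if and only if $\beta\ge\beta_\ell$. Its profit can then be arbitrarily large.
\item $\beta_2=(N-2)/\sqrt{(N-2)^2+2}$, every $\beta_\ell$ is less than $1$, and $\beta_\ell\to1$ as $\ell\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
For the first statement use the markup $h_t=B_t\hat u_t$, where $B_t\ge0$ is computed by \eqref{garch} from the implied flow. Put $V_t=\frac{\sigma^2}\alpha(B_t+\frac{\beta\omega}{1-\beta})\ge0$, so that
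\[
\beta V_{t+1}=V_t+B_t\Big(\frac{N-2}2\hat u_t^2-\frac N2\sigma^2\Big).
\]
For any deviation, substituting $Nq_t=Nu_t-(N-1)\hat u_t$ gives the pathwise identity
\begin{equation}\label{pathwise}
Nq_th_t+\beta V_{t+1}=V_t+\frac N2B_t\big(u_t^2-\sigma^2-z_t^2\big).
\end{equation}
Here $u_t$ is independent of $B_t$, and $q_th_t$ is integrable by Lemma \ref{verify}. By induction every $V_t$ is integrable. Taking expectations, summing and using $V_t\ge0$, we get $N\E\sum\beta^{t-1}q_th_t\le V_1$.

If nobody deviates, then $\E[\beta^tB_{t+1}]=\beta^t\omega+(1-\alpha)\E[\beta^{t-1}B_t]$, so $\sum\beta^t\E B_t<\infty$. The profile is therefore admissible, and \eqref{pathwise} with $z=0$ gives $N\E\sum\beta^{t-1}q_th_t=V_1$. By Lemma \ref{verify} it is an equilibrium with the stated profit.

Next consider the convex function $\alpha\mapsto\E|1+\alpha\chi|^\ell$. Its derivative at $0$ is $\ell\,\E\chi=-\ell$. Since $\E|\zeta|^{2\ell}=(2\ell-1)\E|\zeta|^{2\ell-2}$, its derivative at $2/N$ is a positive multiple of $(N-2)\ell-(N-1)\ge0$. So it has a minimizer in $(0,2/N]$, and $\beta_\ell<1$. The value of $\beta_2$ follows from $\E\chi^2=1+(N-2)^2/2$. For any $\eta>0$, the norm $\|1+\alpha\chi\|_{L^\ell}$ is at least $1-\eta$ if $\alpha\le\eta$, and at least $\eta\|\chi\|_{L^\ell}-1$ otherwise. As $\chi$ is unbounded, $\beta_\ell\to1$. This proves the third statement.

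If $\beta\ge\beta_\ell$, use the minimizing $\alpha$ in \eqref{garch}, with $\omega=0$ and any $B_1$. Then $\|B_t\|_{L^\ell}=(\beta_\ell/\beta)^{t-1}B_1$ is bounded, and so is $\|B_tu_t\|_{L^\ell}$.

Conversely, take a symmetric affine equilibrium whose markup $h_t=\pi_t-\pi_t^*$ is bounded in $L^\ell$. Then $h_t=A_t+B_tu_t$ with $\mathcal G_t$-measurable coefficients. Let $\tilde U_t=\E_t\sum_{s\ge t}\beta^{s-t}u_sh_s$ and $V_t=\E[\tilde U_t\mid\mathcal G_t]$. Since $\|\E[u_sh_s\mid\mathcal G_s]\|_{L^\ell}\le\sigma\|h_s\|_{L^\ell}$, the sequence $V_t$ is bounded in $L^\ell$.

Apply the second part of Lemma \ref{dynfoc} to this equilibrium and to the linear one, and subtract. This gives $\tilde U_t'=Nh_t$, so
\[
\tilde U_t=V_t+NA_tu_t+\frac N2B_t(u_t^2-\sigma^2).
\]
Also $\tilde U_t=u_th_t+\beta\E_tV_{t+1}$. Writing $\chi_t$ for $\chi$ evaluated at $\zeta=u_t/\sigma$, we obtain
\begin{equation}\label{Vrec}
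\beta\,\E_tV_{t+1}=V_t+\sigma^2B_t\chi_t+(N-1)A_tu_t .
\end{equation}
The last term is odd in $u_t$ and the others on the right are even, so dropping it does not increase the $L^\ell$ norm. Conditioning on $\mathcal G_t$ then gives $\beta\|V_{t+1}\|_{L^\ell}\ge\beta_\ell\|V_t\|_{L^\ell}$. If $\beta<\beta_\ell$, boundedness forces $V_t=0$ for all $t$, and \eqref{Vrec} forces $A_t=B_t=0$.
\end{proof}

The recursion \eqref{garch} is that of a GARCH(1,1) process. A market maker who takes extra business makes the flow look small. The cartel deters her by responding to small orders with a deeper book and to large orders with a thinner one. Large orders are thus followed by periods of high price impact.

These equilibria can also have power law tails. Write \eqref{garch} as $B_{t+1}=\omega+H_tB_t$ with $\omega>0$. Suppose $\E H_t^\lambda=1$ and $\E H_t^\lambda\log^+H_t<\infty$ for some $\lambda>0$, and $\log H_t$ is nonarithmetic. The Kesten-Goldie theorem \cite{Gol91} then says that $B_t$ converges in law to a limit $B$ with $\mathbb P(B>x)\sim Cx^{-\lambda}$, where $C>0$. If $\beta>\beta_\ell$ and $\alpha$ is the minimizer above, these conditions hold for some $\lambda>\ell$, because $\E H_t^\ell<1$ and $H_t$ is unbounded with all moments finite.

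\subsection{Inventory Analysis}

By \eqref{master}, a cartel cannot gain by taking turns or by holding unequal inventories. Theorem \ref{main} does not exclude asymmetric equilibria with lower profits. In the purely repeated auction we can exclude these as well, for smooth schedules.

\begin{thm}\label{unique}
Let $a=\delta=0$. Consider a tame Nash equilibrium in which every schedule is a $C^1$ bijection of $\R$ with positive derivative. Its outcome is the linear one.
\end{thm}

\begin{proof}
Put $w^n_t=\beta\E_tU^n_{t+1}$. A market maker can stop trading, so $w^n_t\ge0$. By \eqref{onestep} and \eqref{Rbound}, $\sum_nw^n_t\le\frac\beta{1-\beta}\frac{\gamma\sigma^2}{2(N-2)}$. Hence
\[
W=\sup_{t,n,i}\operatorname*{ess\,sup}\,(w^n_t-w^i_t)
\]
is finite and nonnegative.

Fix $t$ and a history outside a null set, and drop the index $t$. By Lemma \ref{dynfoc} we can choose versions such that, for all $v$,
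\[
(U^n)'=M^n=\pi-\gamma q^n,\qquad U^n=\frac{\pi^2-(M^n)^2}{2\gamma}+w^n .
\]
The functions $w^n$ are then continuous, so the bounds above hold for all $v$.

We first show that $U^n\ge0$. Fix $x\in\R$ and let $\Xi(v)=U^n(v)+(x-v)M^n(v)-\frac\gamma2(x-v)^2$. Then
\[
\Xi'(v)=(x-v)\big(\pi'(v)+\gamma(1-(q^n)'(v))\big),
\]
and the second factor is positive. So $\Xi$ is largest at $v=x$. The rivals' schedules are onto, so there is a $v$ with $v-q^n(v)=x$. At that point $\Xi(v)=w^n(v)$. Thus $U^n(x)\ge w^n(v)\ge0$.

Now let $\Phi=U^n-U^i$. We have
\[
\Phi'=M^n-M^i,\qquad2\gamma(\Phi-W)\le(M^i)^2-(M^n)^2 .
\]
In particular $\Phi'\neq0$ wherever $\Phi>W$. Suppose that $\Phi(v_0)>W$ and $\Phi'(v_0)>0$. Then $\Phi'>0$ on all of $[v_0,\infty)$. On this interval $M^i<M^n$ and $(M^i)^2-(M^n)^2\ge2\gamma(\Phi(v_0)-W)$, so
\[
M^i\le-\sqrt{2\gamma(\Phi(v_0)-W)} .
\]
Hence $U^i\to-\infty$, contradicting $U^i\ge0$. If $\Phi'(v_0)<0$, the same argument applies as $v\to-\infty$.

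So $U^n_t-U^i_t\le W$ almost surely for all $t$, $n$ and $i$. By the definition of $w^n_t$ this gives $W\le\beta W$, so $W=0$. Thus all the $U^n_t$ agree, and so do their derivatives $\pi_t-\gamma q^n_t$. The flow is shared equally, and Theorem \ref{main} applies.
\end{proof}

\subsection{Disclosure Analysis}

Suppose now that the exchange publishes $u_t$ after auction $t$, so that strategies may also depend on past flows. A deviation is then revealed by a gap between the true and the implied flow, and a trigger strategy of the usual kind becomes available.

\begin{prop}\label{disclose}
With disclosure, for all parameters as in Theorem \ref{main} there is a tame symmetric Nash equilibrium with
\[
\Pi\ge\frac N{N-2}\Pi^c+\frac{\beta\Lambda\sigma^2}{32N(1-\beta)^2}.
\]
If $a<1$, its ratio $\Pi/\Pi^c$ tends to infinity as $\beta\to1$.
\end{prop}

\begin{proof}
Let $\varphi(v)=\max(-\sigma,\min(v,\sigma))$ and $\eta=\frac{\beta\Lambda}{8N(1-\beta)}$. Use the markup $h_t=\eta\varphi(\hat u_t)$ if $\hat u_s=u_s$ for all $s<t$, and $h_t=0$ otherwise. The proof of Lemma \ref{verify} is unchanged. The function $v\varphi(v)$ is $2\sigma$-Lipschitz. Its mean under any $f_m$ is at least $\sigma^2\,\mathbb P(|\zeta|\ge1)\ge\sigma^2/4$.

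Given a deviation, let $\tau$ be the first date with $z_\tau\ne0$. At that date the deviator's markup revenue rises by
\[
\eta z_\tau\varphi(\hat u_\tau)+\frac\eta N\big(\hat u_\tau\varphi(\hat u_\tau)-u_\tau\varphi(u_\tau)\big)\le2\eta\sigma|z_\tau| .
\]
She loses all later markups. By Lemma \ref{verify} her gain is at most
\[
\E\Big[\mathbf 1_{\tau<\infty}\,\beta^{\tau-1}\Big(2\eta\sigma|z_\tau|-\frac\Lambda2z_\tau^2-\frac{\eta\beta\sigma^2}{4N(1-\beta)}\Big)\Big].
\]
The first two terms add up to at most $2\eta^2\sigma^2/\Lambda$, which equals $\frac{\eta\beta\sigma^2}{4N(1-\beta)}$. So the profile is an equilibrium. Its markup earns at least $\eta\sigma^2/(4(1-\beta))$, as claimed.

For $a<1$, Young's convolution inequality gives $\sum_j\beta^jG_j^2\le(1-\beta\delta^2)^{-1}(1-a)^{-2}$. Hence $\Pi^c\le\frac{\Gamma\sigma^2}{2(1-\beta)(1-a)^2}$. Since $\Lambda\ge\Gamma/(N-2)$, the last statement follows.
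\end{proof}

\section{Conclusion}

In the model studied here, the linear equilibrium that generates Almgren-Chriss price impact is the most profitable of all tame pure equilibria. Market makers who see only prices gain nothing from nonlinear quotes, unequal roles or threats, however patient they are. They can do better if the exchange publishes the order flow, or if they let the book become extremely thin in rare states. It remains open how much they can gain from private randomization, from clustering their quotes on a coarse price grid, or from order flow that is not Markov.

\section{Appendix: Mean Reverting Targets}

In \cite{Sin21} the liquidity traders move at speed $\phi$ toward a target that mean reverts at speed $\psi$. In discrete time, with $\delta=1$, $\phi\in(0,1]$ and $\psi\in[0,1]$, this reads
\[
u_t=\phi(\tilde S_t-S_{t-1}),\qquad\tilde S_t=(1-\psi)\tilde S_{t-1}+\epsilon_t/\phi,\qquad\tilde S_0=0 .
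\]
Equivalently $u_t=m_t+\epsilon_t$, where now
\[
m_t=au_{t-1}-\nu S_{t-1},\qquad a=(1-\phi)(1-\psi),\qquad\nu=\phi\psi .
\]
Theorem \ref{main} covers $\psi=0$. For $\psi>0$ we do not claim the exact bound, and prove the following estimate. Here $c_t$ is defined by the first expression in \eqref{comp}, and $b_t$ and $\Pi^c$ are defined from it as before.

\begin{prop}
There is a constant $K$, depending only on $\beta$, such that every tame Nash equilibrium with $|\pi_t-c_t|\le L(\sigma+u_t^*)$ for all $t$ satisfies
\[
\Pi\le\frac N{N-2}\Pi^c+K\phi\psi L\sigma^2 .
\]
\end{prop}

\begin{proof}
The responses of $S_{t+j}$ and $u_{t+j}$ to $\epsilon_t$ are $G_j=\sum_{i=0}^j(1-\phi)^i(1-\psi)^{j-i}$ and $I_j=G_j-G_{j-1}$, where $G_{-1}=0$. Both are at most $j+1$ in absolute value, and $I_j=aI_{j-1}-\nu G_{j-1}$ for $j\ge1$.

Replace $a^j$ by $I_j$ in the definition of $M^n_t$ and in the deviation of Lemma \ref{dynfoc}. After date $t$ the implied flow again has innovations $\epsilon_{t+j}$. The bounds \eqref{growth} hold with $\ell=2$, so the same proof gives \eqref{onestep}.

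Now $M_t=\E_t\sum_j\beta^jI_j(\pi_{t+j}-c_{t+j})$. The recursion for $I_j$ replaces \eqref{Mrec} by
\[
M_t=\pi_t-c_t+\beta a\,\E_tM_{t+1}-\nu\sum_{j\ge1}\beta^j\E_tM_{t+j}.
\]
Let $\Q$ use the transition densities $k_{m_t}$. Then \eqref{Rrec} becomes
\[
R_t\le b_t-d_t+\nu e_t+\beta\,\E^\Q_tR_{t+1},\qquad e_t=u_t\sum_{j\ge1}\beta^j\E_tM_{t+j}-\beta S_t\,\E_tM_{t+1}.
\]
Put $\mathcal E_t=\sigma+\sum_{s\le t}|\epsilon_s|$. Both $\sigma+u_t^*$ and $|S_t|$ are at most $t\mathcal E_t$, and $\E_t\mathcal E_{t+j}\le(1+j)\mathcal E_t$. It follows that $|e_t|\le K'Lt^2\mathcal E_t^2$, where $K'$ depends only on $\beta$.

Under $\Q$ the $\epsilon_t$ are still martingale differences with variance $\frac N{N-2}\sigma^2\le3\sigma^2$. So $\E^\Q b_t=\frac N{N-2}\E b_t$ and $\E^\Q\mathcal E_t^2\le3(t+1)^2\sigma^2$. The latter bound also gives $\beta^T\E^\Q R_T^+\to0$. Iterating as in the proof of \eqref{master} completes the proof.
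\end{proof}

\end{document}
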